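# How Many Landmarks Does a Persistence Diagram Need? A Threshold at Four Points and a Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

```
 d
 9 |  .  A  B  .
 8 |  B  .  .  A
 7 |  A  .  .  B
 6 |  .  B  A  .
   +------------- b
      0  1  2  3
```

**Figure 1. The obstruction at four points.** The diagrams $A$ and $B$ have the same births, deaths, midlives and lifetimes. A landmark can distinguish them only if one of its boundedly many vertices lies in their bounding square (Lemma 2.1).

## Abstract

PALACE vectorizes a persistence diagram by summing $K$ hat functions with free centers and radii, and takes $K$ large enough to cover the data. We ask how small $K$ can be if the only requirement is that $n$-point diagrams at bottleneck distance at least $\tau$ receive different vectors. The answer comes from discrete tomography in four directions. Let $N$ be the extent of the domain in units of $\tau$.

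*(i)* On the full domain, the optimal budget is $\Theta(N)$ for $n\le3$ and $\Theta(N^2)$ for every $n\ge4$. For fixed $n$, the best distortion certificate drops at the same place, from order $\tau/\sqrt N$ to order $\tau/N$.

*(ii)* If the data occupy a random fraction $\delta\ge N^{-1/4}$ of an $N\times N$ grid, the expected optimal budget is $\Theta(\delta^4N^2)$ for every fixed $n\ge4$. A cover needs $\Theta(\delta N^2)$ landmarks.

*(iii)* Without a bound on $n$, a cover is optimal up to constants in both settings.

No result assumes non-interference.

## 1 Introduction

Landmark embeddings describe a persistence diagram through the hat functions of Mitra and Virk (2024). PLACE (Majhi et al., 2026a) sums these hats over the points of the diagram, with centers on a grid. PALACE (Majhi et al., 2026b) frees the centers, radii and weights. It proves that $O((D/\tau)^2)$ landmarks suffice for an admissible cover of a support of diameter $D$. Such a cover keeps $\tau$-separated diagrams at least $\tau/(4\sqrt K)$ apart, provided the pair satisfies a non-interference condition.

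That budget counts the landmarks needed to *cover*. The purpose of the embedding is to *separate*, and free radii make these different tasks. A large hat has long creases and responds to changes far from its center. This paper determines the budget needed to separate.

The creases of a bottleneck hat run in only four directions. A linear number of large hats therefore records four projections, or X-rays, of a diagram: its births, deaths, midlives and lifetimes. These determine three points but not four (Figure 1). Each disjoint copy of Figure 1, at any size, requires a landmark vertex of its own.

This also explains the fourth power. The configuration in Figure 1 has eight points and belongs to a four-parameter family. In a random support of density $\delta$, it first appears in boxes of side $\ell$ with $\ell^4\delta^8\approx1$, and there are about $\delta^4N^2$ such boxes. Most of our work goes into showing that no other configuration, however long or thin, is more expensive.

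### 1.1 Our Contribution and Organization

We prove three results, summarized in Table 1. The lower bounds hold for all centers, radii and weights, even when these are chosen after seeing the support.

*(i)* The optimal budget and certificate on the full domain (Theorem 3.1), and the optimal budget when hats may not cross the diagonal (Proposition 3.1).

*(ii)* The fourth-power law, with no logarithmic loss (Theorem 4.1). For example, a random support of $N^{7/4}$ sites needs only $\Theta(N)$ landmarks.

*(iii)* The optimality of covers when $n$ is unbounded (Theorem 3.1 and Proposition 4.3).

| Support | Admissible cover | $n\le3$ | Fixed $n\ge4$ | Unbounded $n$ |
|---|---|---|---|---|
| Full domain | $\Theta(N^2)$ | $\Theta(N)$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| Random, density $\delta\ge N^{-1/4}$ | $\Theta(\delta N^2)$ | $O(N)$ | $\Theta(\delta^4N^2)$ | $\Theta(\delta N^2)$ |

**Table 1.** The budget of a cover against the optimal budget. The second row is in expectation.

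Section 2 relates landmarks to X-rays, Section 3 proves the threshold, Section 4 treats sparse supports, and Section 5 discusses limitations.

### 1.2 Related Work

**Landmark embeddings.** The closest work after PALACE is TEMPLE (Bagchi et al., 2026). It proves unconditional lower distortion bounds for multiscale families of hats, including finite families whose resolution degrades with $n$. It also optimizes placement for a covering objective.

On the negative side, TEMPLE observes that fewer than $2n$ continuous coordinates cannot be injective, and that hats which are all affine on a ball miss some pair in that ball. Amir et al. (2023) used the same affine obstruction for piecewise-linear sum pooling. Since $K$ hats can create order $K^2$ affine regions, this obstruction forces only $K=\Omega(N)$. We know of no earlier superlinear lower bound in $N$, and no earlier determination of the separating budget.

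**Discrete tomography.** Rényi (1952) showed that $n+1$ X-rays determine $n$ points in the plane. We use a perturbed form of that pigeonhole argument. Signed sets with vanishing X-rays are called switching components or ghosts, and the octagon of Figure 1 is a classical one; see Hajdu and Tijdeman (2001) and Matoušek et al. (2008). Petra and Schnörr (2014) study the recovery of a random sparse signal from X-rays. Our problem concerns *all* $n$-point signals on a random support, and the number of further measurements they require.

**Rank bounds.** The linear spaces in Section 4 are spaces of parallel redrawings (Whiteley, 1989). Lemma 4.1 adapts the trace method for design matrices (Dvir et al., 2018). To our knowledge, the two-scale inequality and the resulting count of ghosts (Propositions 4.1 and 4.2) are new.

## 2 Landmarks as X-Rays

This section defines the budget, identifies the differences a landmark cannot detect, and builds X-rays from large hats. We rescale so that $\tau=1$.

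### 2.1 Budget and Certificate

For a point $x=(b,d)$, put $m=(b+d)/2$ and $h=(d-b)/2$. The symbol $\pi$ ranges over the four linear forms $b,d,m,h$, and a *$\pi$-line* is a level set of $\pi$. We have $\|x\|_\infty=|m|+|h|=\max_\pi|\pi(x)|$. For any two distinct forms,

$$\|x\|_\infty\le3\max\{|\pi(x)|,|\pi'(x)|\}.\tag{2.1}$$

The bottleneck distance between one-point diagrams is

$$\begin{aligned}d_{\mathcal B}(p,x)&=\min\{\|p-x\|_\infty,\ \max(h,h_p)\}\\&=\max(h,h_p)-\bigl(\min(h,h_p)-|m-m_p|\bigr)_+ .\end{aligned}\tag{2.2}$$

For the diagonal point, $d_{\mathcal B}(\ast,x)=h$.

A *landmark* is a function $\varphi_{p,r}=(r-d_{\mathcal B}(p,\cdot))_+$, where $r>0$ and $p$ is $\ast$ or any point above the diagonal. It is *capped* if $r\le h_p$, in which case it equals $(r-\|p-\cdot\|_\infty)_+$. A configuration $\nu=\{(p_i,r_i,w_i)\}_{i=1}^K$, with $w_i>0$ and $\sum w_i^2=1$, defines the PALACE embedding

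$$\Phi(A;\nu)=\Bigl(w_i\sum_{x\in A}\varphi_{p_i,r_i}(x)\Bigr)_{i=1}^K .$$

We sum over off-diagonal points. Padding diagrams with copies of $\ast$ changes none of the results.

**Definition 2.1 (Optimal budget and certificate).** Fix a support $\mathcal R$. Consider the pairs $A,B$ of diagrams with at most $n$ points each, all in $\mathcal R$, such that $d_{\mathcal B}(A,B)\ge1$.

- The *budget* $K_n(\mathcal R)$ is the least size of a configuration with $\Phi(A;\nu)\ne\Phi(B;\nu)$ for all these pairs.
- The *certificate* of $\nu$ is the infimum of $\|\Phi(A;\nu)-\Phi(B;\nu)\|_2$ over these pairs. Its supremum over configurations of all sizes is $\lambda_n^\star(\mathcal R)$.

We identify diagrams with counting measures and write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$. The *$\pi$-X-ray* of a finitely supported signed measure $\mu$ lists its total mass on each $\pi$-line. We call $\mu$ a *ghost* if all four X-rays vanish.

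### 2.2 What a Landmark Cannot Detect

**Lemma 2.1 (Vertices).** Every landmark $\varphi$ has a set of at most $45$ points, its vertices, with the following property. If an open convex set $U$ above the diagonal contains no vertex, then $\langle\mu,\varphi\rangle=0$ for every ghost $\mu$ supported in $U$.

*Proof.* If $p=\ast$, then $\varphi$ is a function of $h$ and the claim is immediate. Otherwise, (2.2) shows that $\varphi$ is affine on each cell cut out by the eleven lines

$$h\in\{h_p,r\},\quad m\in\{m_p,m_p\pm h_p\},\quad b\in\{m_p,b_p\pm r\},\quad d\in\{m_p,d_p\pm r\}.$$

Take their at most $45$ crossing points as the vertices. The lines meet $U$ in disjoint chords. Across each chord, the gradient of $\varphi$ jumps by a constant normal vector. Subtracting a multiple of $|\pi-c|$ for each chord $\{\pi=c\}$ therefore leaves an affine function. So on $U$, the landmark is a sum of functions of $b$, $d$, $m$ and $h$ separately. A ghost annihilates each of them. ∎

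An *octagon* is a pair of four-point diagrams defined by a center $c$ and numbers $0<\alpha<\beta$. The diagram $A$ is the orbit of $c+(\alpha,\beta)$ under quarter-turns about $c$, and $B$ is the orbit of $c+(\beta,\alpha)$. For each $\pi$, some reflection preserves $\pi$ and exchanges $A$ with $B$. Hence $A-B$ is a ghost. If the eight points are integral and have $h\ge1$, then $d_{\mathcal B}(A,B)\ge1$.

### 2.3 Wedges and the X-Ray Family

Let $H_N=\{0\le b<d\le N\}$. For $z=(z_1,z_2)$, define the *wedge*

$$\omega_z(x)=\min(z_1-b,\ d-z_2)_+ .$$

If $z_1\le z_2$ and $r$ is large, $\omega_z$ agrees on $H_N$ with the capped landmark $\varphi_{z+(-r,r),\,r}$. We also write

$$\Lambda_{s,\eta}=\omega_{(s-\eta,\,s+\eta)}=(h-\eta-|m-s|)_+ .$$

For a step $0<u\le1/2$ and $N\ge2$, the *X-ray family* consists of

- the wedges $\Lambda_{s,\eta}$ with $s\in u\mathbb Z\cap[0,N]$ and $\eta\in\{0,u,\dots,14u\}$;
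- the landmarks $\varphi_{\ast,r}=(r-h)_+$ with $r\in u\mathbb Z\cap(0,N]$.

It has $O(N/u)$ members. The wedges with $s\notin[0,N]$ vanish on $H_N$, so we may use them freely.

Finally, let $\psi(y)=y_+-(y-u)_+-(y-2u)_++(y-3u)_+$. This trapezoid is positive on $(0,3u)$ and zero elsewhere. Its translates by $u\mathbb Z$ sum to $2u$.

**Lemma 2.2 (Reading the X-rays).** Let $\mu$ be finitely supported in $H_N$, with $|\langle\mu,\varphi\rangle|\le\varepsilon$ for every $\varphi$ in the X-ray family. Suppose $\eta\in\{u,2u,\dots,13u\}$ and no support point has $|h-\eta|<u$. Let $\mu'$ be the part of $\mu$ in $\{h\ge\eta+u\}$. Then

$$|\langle\mu',\psi(\pi-s)\rangle|\le8\varepsilon\qquad\text{for every }\pi\text{ and every }s\in u\mathbb Z .$$

*Proof.* Put $G(s,\eta')=\langle\mu,\Lambda_{s,\eta'}\rangle$ and $F_\pi(y)=\langle\mu',(\pi-y)_+\rangle$. For $|\eta'-\eta|\le u$ the lower points contribute nothing, and

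$$G(s,\eta')=F_d(s+\eta')+F_b(s-\eta')-2F_m(s).$$

Each of the following combinations cancels two of these three terms:

$$\begin{aligned}
G(s,\eta-u)-G(s,\eta)-G(s+u,\eta)+G(s+u,\eta+u)&=\langle\mu',\psi(d-s-\eta+u)\rangle,\\
G(s,\eta-u)-G(s,\eta)-G(s-u,\eta)+G(s-u,\eta+u)&=\langle\mu',\psi(b-s+\eta+2u)\rangle,\\
G(s,\eta+u)+G(s,\eta-u)-G(s+u,\eta)-G(s-u,\eta)&=2\langle\mu',(u-|m-s|)_+\rangle .
\end{aligned}$$

The tent $(u-|h-s|)_+$ vanishes on the support of $\mu'$ unless $\eta+u\le s\le N/2+u$. In that range it vanishes on the lower points and is a second difference of landmarks $\varphi_{\ast,r}$. Since $\psi$ is a sum of two adjacent tents, the bound follows in all four directions. ∎

## 3 The Threshold at Four Points

This section solves the problem on the full domain.

**Theorem 3.1 (Optimal budget and certificate).** Let $N\ge400$. With absolute constants:

1. for $1\le n\le3$, $K_n(H_N)=\Theta(N)$ and $\lambda^\star_n(H_N)=\Theta(N^{-1/2})$;
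2. for $n\ge4$, $K_n(H_N)=\Theta(N^2)$ and $c/(N\sqrt n)\le\lambda^\star_n(H_N)\le C/N$.

In each case, a single equal-weight configuration, independent of $n$, attains both the stated budget and the lower bound on the certificate.

*Proof.* **Step 1: Obstructions.** Suppose we have $M$ separated pairs. Suppose also that every landmark distinguishes at most $a$ of them, each by at most $a'$ before weighting. Then $K_n\ge M/a$. Summing $\|\Phi(A)-\Phi(B)\|_2^2$ over the pairs also gives $\lambda_n^\star\le a'\sqrt{a/M}$.

For $n\ge1$, use the points $x_i=(2i,2i+2)$, which are at mutual bottleneck distance $1$. By (2.2), a landmark takes the same value at all but at most one of them. The pairs $\{x_{2i}\},\{x_{2i+1}\}$ thus give $M=\lfloor N/4\rfloor$ and $a=a'=1$.

For $n\ge4$, place integral octagons with $(\alpha,\beta)=(1,2)$ in $\Omega(N^2)$ disjoint open squares inside $H_N\cap\{h\ge1\}$. Lemma 2.1 gives $a=45$. Landmarks are $1$-Lipschitz, so $a'=4$.

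**Step 2: Construction for $n\le3$.** Use the X-ray family with $u=1/400$. We show that $d_{\mathcal B}(A,B)<1$ whenever $|\langle A-B,\varphi\rangle|<u/72$ for every member $\varphi$. Equal weights then give a certificate of at least $u/(72\sqrt K)$, with $K=O(N)$.

The two diagrams have at most six points in total. So for some $\eta\in\{u,3u,\dots,13u\}$, none has $|h-\eta|<u$. Match the points below this band to the diagonal, at cost at most $12u$. Let $A',B'$ be the remaining parts.

Fix $\pi$, and split the values of $\pi$ on $A'\cup B'$ into groups at the gaps of length at least $3u$. At most $18$ translates of $\psi$ are positive on a given group, and these vanish on all other groups. Summing them, Lemma 2.2 gives

$$2u\,\bigl|\#(A'\text{ in the group})-\#(B'\text{ in the group})\bigr|<18\cdot8\cdot\frac u{72}=2u .$$

So the two counts agree. Hence, for each $\pi$, some bijection $A'\to B'$ changes $\pi$ by at most $\theta=15u$.

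Take $x\in A'$. There are four bijections and at most three targets, so two bijections send $x$ to the same point $y$. By (2.1), $\|x-y\|_\infty\le3\theta$. Match $x$ with $y$ and delete both. In each bijection, pair up their former partners. This raises the error to at most $5\theta$. Repeating, we match a second pair within $15\theta$ and the last within $25\theta$. Thus $d_{\mathcal B}(A,B)\le375u<1$.

**Step 3: Construction for all $n$.** Put $u=1/3$. Use the $O(N^2)$ wedges $\omega_z$ with $z\in u\mathbb Z^2$ and $-1\le z_1\le z_2\le N+1$. They satisfy

$$\omega_z(x)-\omega_{z+(-u,u)}(x)=\int_0^u\mathbf 1\{b+\xi<z_1,\ d-\xi>z_2\}\,d\xi .$$

For a grid cell $Q=[z_1-u,z_1)\times(z_2,z_2+u]$, let $\psi_Q(x)$ be the fraction of $\xi\in[0,u]$ with $x+(\xi,-\xi)\in Q$. These functions form a partition of unity. At most three are positive at any point, and each support has diameter at most $2u$.

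If $\psi_Q$ is positive at a point of $H_N$ with $h>2u$, then $0<z_1<z_2<N$. Inclusion–exclusion then writes $u\psi_Q$ as a signed sum of eight of our wedges.

Suppose $d_{\mathcal B}(A,B)\ge1$, and join points of $A$ and $B$ at $\ell^\infty$-distance at most $2u$. No matching covers all points with $h>2u$. In a bipartite graph, if a set on each side can be covered by a matching, then one matching covers both (Mendelsohn and Dulmage, 1958). By Hall's theorem, after possibly exchanging $A$ and $B$, some $Y\subseteq A\cap\{h>2u\}$ therefore has fewer than $|Y|$ neighbors.

Let $F$ be the sum of those $\psi_Q$ that are positive somewhere on $Y$. Then $0\le F\le1$, $F=1$ on $Y$, and $F=0$ at the points of $B$ that are not neighbors of $Y$. So $\langle A-B,F\rangle\ge1$. Moreover $uF=\sum c_z\omega_z$, with $\sum|c_z|\le24n$ and $|c_z|\le8$. Cauchy–Schwarz now shows that equal weights give a certificate of at least $1/(42\sqrt{nK})$. ∎

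The order $1/N$ that PALACE certifies under non-interference is therefore optimal for each fixed $n\ge4$. For $n\le3$ it can be improved by a factor of order $\sqrt N$.

Bagchi et al. (2026) work with capped landmarks. That restriction creates one more regime.

**Proposition 3.1 (Capped radii).** If only capped landmarks are allowed, the optimal budget on $H_N$ is $\Theta(N)$ for $n\le2$, $\Theta(N\log N)$ for $n=3$, and $\Theta(N^2)$ for $n\ge4$.

*Proof.* Wedges are capped. They suffice in Step 3. They also suffice in Step 2 when $n\le2$, since the three forms $b,d,m$ are then enough. So let $n=3$.

*Upper bound.* For $\rho>0$ we claim that

$$2(h-\rho)_+=\sum_{s\in2\rho\mathbb Z}\bigl(\Lambda_{s,0}-\Lambda_{s,2\rho}-\varphi_{(s-\rho,\,s+\rho),\,\rho}\bigr).\tag{3.1}$$

Let $y=\operatorname{dist}(m,2\rho\mathbb Z)$. The wedges telescope to $(h-y)_++(h-2\rho+y)_+$, and the hats sum to $(\rho-y-|h-\rho|)_+$. The difference is $0$ for $h\le\rho$ and $2(h-\rho)$ otherwise, which proves (3.1).

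Only $O(N/\rho+1)$ terms are nonzero on $H_N$. The functions $(h-\rho)_+$ and $\varphi_{\ast,\rho}$ have the same second differences in $\rho$. So the former can replace the latter in Step 2, at a total cost of $O(N\log N)$ landmarks.

*Lower bound.* The set $\{(1,0),(0,-1),(-1,1)\}$ and its negative have equal $b$-, $d$- and $m$-X-rays. Translate this pair by each $c\in3\mathbb Z^2$ for which the open square of side $3$ about $c$ lies in $H_N\cap\{h\ge1\}$. Give that square the weight $1/h(c)$. The total weight is $\Omega(N\log N)$.

A capped landmark is a square pyramid with five vertices. Its only crease along an $h$-line has height $h_p$ and $\ell^\infty$-length at most $2h_p$. By the proof of Lemma 2.1, it distinguishes a pair only if the corresponding square contains one of the five vertices or meets this crease. Those squares have total weight $O(1)$. ∎

## 4 Adaptive Placement on Sparse Supports

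This section measures the gain from knowing the support. We work on the grid

$$W=\{0,\dots,N\}\times\{3N,\dots,4N\},$$

which models an integer-valued filtration away from the diagonal. Distinct diagrams on $W$ are at distance at least $1$, so separation means injectivity. An admissible cover in the sense of PALACE has radii at most $1$ and a positive hat at every site. It therefore needs at least $|S|/4$ landmarks for a support $S\subseteq W$.

**Theorem 4.1 (Fourth-power law).** Let $n\ge4$, $N\ge400$ and $N^{-1/4}\le\delta\le1$. Let $S$ contain each point of $W$ independently with probability $\delta$. Then

$$c\,\delta^4N^2\ \le\ \mathbb E\,K_n(S)\ \le\ C_n\,\delta^4N^2 .$$

The upper bound is attained by equal-weight configurations with certificate at least $c_n/\sqrt K$. Here $c>0$ is absolute, and $c_n,C_n>0$ depend only on $n$.

The configuration has three layers. X-rays detect every difference except ghosts. A sparse net of wedges detects every ghost except those that are balanced at all scales (Section 4.2). Such ghosts contain minimal pieces with few degrees of freedom (Section 4.3). Few of these pieces occur in $S$, and each receives one small hat (Section 4.4).

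### 4.1 Two Rank Bounds

A *network* is a finite set $\Gamma$ with four partitions, one for each $\pi$. Let $V(\Gamma)$ be the space of maps $y:\Gamma\to\mathbb R^2$ such that $\pi\circ y$ is constant on every class of the $\pi$-partition. The *degree* of an element is the number of its four classes that are not singletons. Two elements are adjacent if they share a class.

**Lemma 4.1 (Charged networks).** Suppose any two elements of $\Gamma$ share at most one class. Suppose also that the elements carry nonzero charges $\chi_x$ which sum to zero on every class. Then

$$4\dim V(\Gamma)\le\#\{\text{classes}\}\le2|\Gamma| .$$

*Proof.* Every class has at least two elements, which gives the second inequality.

Let $e_\pi$ be a unit normal to the $\pi$-lines, so that $\sum_\pi e_\pi e_\pi^{\top}=2I$. Let $w(\Sigma)$ be the total positive charge of a class $\Sigma$. Define a matrix $M$ of $2\times2$ blocks, with rows indexed by the positive elements and columns by the negative ones. If $x,x'$ share the $\pi$-class $\Sigma$, put

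$$M_{xx'}=\frac{\sqrt{|\chi_x\chi_{x'}|}}{w(\Sigma)}\,e_\pi e_\pi^{\top}.$$

All other blocks are zero. Each class contributes exactly $1$ to $\operatorname{tr}(M^{\top}M)$.

For $y\in V(\Gamma)$, let $y^+$ and $y^-$ list the vectors $\sqrt{|\chi_x|}\,y_x$ over the positive and the negative elements. Then

$$(My^-)_x=\sqrt{\chi_x}\sum_\pi e_\pi e_\pi^{\top}y_x=2y^+_x ,$$

and likewise $M^{\top}y^+=2y^-$. So $y\mapsto y^-$ embeds $V(\Gamma)$ in the eigenspace of $M^{\top}M$ with eigenvalue $4$. Comparing with the trace proves the first inequality. ∎

**Lemma 4.2 (Connected networks).** If $\Gamma$ is connected and $|\Gamma|\ge2$, then

$$4\dim V(\Gamma)\le2+\sum_{x\in\Gamma}\max\{3,\ 6-\deg x\}.$$

*Proof.* Call the summand the weight of $x$. We reveal the elements in rounds, and call a class *known* once it contains a revealed element. A round reveals one chosen element. It then reveals elements that lie in two known classes, for as long as there are any.

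Between rounds, a hidden element lies in at most one known class. Call it *marked* if it lies in one. The first round starts from any element. Each later round starts from a marked element, which exists by connectivity.

A map in $V(\Gamma)$ is determined by two numbers in the first round and one in each later round. With $R$ rounds, $\dim V(\Gamma)\le R+1$.

The *score* of a round is the weight it reveals plus the change in the number of marked elements. The scores sum to the total weight. There are two kinds of round.

- A round that reveals $z\ge2$ elements scores at least $3z-z\ge4$. If it is the first round, it scores at least $3z\ge6$.
- A later round that reveals only $x$ makes $\deg x-1$ non-singleton classes known. Each contains another hidden element. These elements are distinct and were unmarked, since otherwise the round would continue. The score is at least $(6-\deg x)+(\deg x-1)-1=4$. In the first round, the same count gives $6$.

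The total weight is thus at least $4R+2\ge4\dim V(\Gamma)-2$. ∎

For a finite set $Y\subset\mathbb Z^2$ and $t>0$, define

$$V_t(Y)=\{y:Y\to\mathbb R^2\ :\ \pi(y_x)=\pi(y_{x'})\text{ whenever }|\pi(x-x')|<t\},$$

and let $f_t(Y)=\dim V_t(Y)$. These spaces shrink as $t$ grows. For $t\le1/2$ they all equal $V_{1/2}(Y)$, which records the exact collinearities and contains the inclusion map $Y\to\mathbb R^2$. If $Y$ is the support of a ghost, Lemma 4.1 gives

$$f_t(Y)\le f_{1/2}(Y)\le|Y|/2 .\tag{4.1}$$

### 4.2 Undetected Ghosts Are Balanced

Choose $\ell=2^k$ with $\ell\le\delta^{-2}<2\ell$. Consider the pairs of scales

$$t_j=2^{-j}\ell,\qquad T_j=2^j\ell .$$

Let $j_0$ be the least integer with $4^{j_0}\ge48n$. Put $j_1=j_0+64n^2$ and $q=2^{j_1+3}$.

**The net.** We need a set $\mathcal N\subset q^{-1}\mathbb Z^2$ with two properties.

- It has $O_n(N^2/\ell^2)$ points in $\operatorname{conv}W$.
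- It has three non-collinear points in every open coordinate rectangle, in the coordinates $(b,d)$ or $(m,h)$, whose sides are at least $2^{-j_1}$ and have product at least $\ell^2/(14n)$.

We build it from the classical lattice $\{(i+i'\sqrt2,\ i-i'\sqrt2):i,i'\in\mathbb Z\}$. This lattice is invariant under $\operatorname{diag}(3+2\sqrt2,\,3-2\sqrt2)$, whose powers bring any coordinate rectangle to bounded aspect ratio. It therefore meets every coordinate rectangle of sufficiently large area.

Take one copy in each coordinate system, dilated by a small multiple of $\ell/\sqrt n$. For each rectangle described above, the concentric rectangle with halved sides then contains a point of one copy. Replacing each point by the four corners of its cell in $q^{-1}\mathbb Z^2$ gives $\mathcal N$.

**The wedges.** Besides $\omega_z$, we use $\omega'_z(x)=\min(b-z_1,\ d-z_2)_+$. For $z\in\operatorname{conv}W$, this agrees on $W$ with the capped landmark $\varphi_{z+(N,N),\,N}$.

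Call a nonzero ghost $\mu$ on $W$ *undetected* if it has at most $2n$ support points and

$$\langle\mu,\omega_z\rangle=\langle\mu,\omega'_z\rangle=0\tag{4.2}$$

for all $z\in\mathcal N\cap\operatorname{conv}W$. The only vertex of a wedge is $z$. By the proof of Lemma 2.1, (4.2) then holds for all $z\in\mathcal N$.

**Good indices.** Fix an undetected ghost $\mu$. An index $j\in[j_0,k+j_1]$ is *good* if no number $|\pi(x-x')|$ with $x,x'\in\operatorname{supp}\mu$ lies in

$$[t_j/3,\,3t_j]\cup[T_j/3,\,3T_j].$$

There are fewer than $8n^2$ such numbers, and each excludes at most eight indices. So fewer than $64n^2$ indices in the range fail to be good.

Let $j$ be good and $s\in\{t_j,T_j\}$. Then $|\pi(x-x')|<s$ is an equivalence relation on $\operatorname{supp}\mu$. Its classes are the *$s$-strips* in direction $\pi$. The classes of $\|x-x'\|_\infty<s$ are the *$s$-clusters*. By (2.1), points that share $s$-strips in two directions share an $s$-cluster. A *bundle* is the intersection of a $t_j$-strip with a $T_j$-cluster.

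We call a subset of $\operatorname{supp}\mu$ a ghost if the restriction of $\mu$ to it is one.

**Definition 4.1 (Balanced sets).** A set $X\subseteq\operatorname{supp}\mu$ is *balanced* if it is a ghost and, for every good index and every bundle $\beta$ in every direction $\pi$,

$$\sum_{x\in X\cap\beta}\mu(x)=\sum_{x\in X\cap\beta}\mu(x)\,\pi(x)=0 .\tag{4.3}$$

**Lemma 4.3 (Balance).** The support of an undetected ghost is balanced.

*Proof.* Fix a good index, and write $t=t_j$ and $T=T_j$. Fix $\pi$, and let $\pi'$ be its partner in $(b,d)$ or $(m,h)$. Put the origin at a point of the bundle $\beta$. Then $\beta$ consists of the support points with $|\pi|<t$ and $|\pi'|<T$.

As a function of $z$, each of $\omega_z(x)$ and $\omega'_z(x)$ is piecewise affine, with creases on three rays from $x$. These rays follow $b$-, $d$- and $m$-lines for $\omega$, and $b$-, $d$- and $h$-lines for $\omega'$. Choose a type with a ray along the $\pi$-line, and orient $\pi'$ to increase along that ray. Let $G(z)$ be the pairing of $\mu$ with this wedge.

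At most $6n$ lines in the other three directions pass through support points. Each meets the band $|\pi|<2t$ within a $\pi'$-interval of length at most $4t$, and $24nt\le T/2$. So $(T,2T)$ contains an open interval $I$ of length $T/(14n)$ such that

$$U=\{|\pi|<2t,\ \pi'\in I\}$$

meets none of these lines.

Let $E$ be the set of support points with $|\pi|<t$ and $\pi'<T$. Since the index is good, these are exactly the points whose ray crosses $U$. Hence on $U$, for a constant $\kappa\ne0$,

$$G(z)=(\text{affine function})+\kappa\sum_{x\in E}\mu(x)\,|\pi(z)-\pi(x)| .$$

On each of the two rectangles $U\cap\{t<\pm\pi<2t\}$, the function $G$ is affine and vanishes at three non-collinear points of $\mathcal N$. Both affine expressions are therefore identically zero. Subtracting them shows that both sums in (4.3) vanish over $E$.

The same argument with $I\subset(-2T,-T)$ shows that they vanish over $E\setminus\beta$. So they vanish over $\beta$. ∎

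Call a minimal nonempty balanced set a *core*. By Lemma 4.3, the support of every undetected ghost contains a core.

**Lemma 4.4 (Cores).** Let $X$ be a core and $j$ a good index.

1. $X$ is connected under the relation of sharing a $t_j$-strip or a $T_j$-cluster.
2. If $X$ has several $T_j$-clusters, then one of them is not a ghost.
3. $X$ has diameter less than $T_{k+j_1}$.

*Proof.* (1) A bundle with index $i\ge j$ lies in a $t_j$-strip, and so do the support points on a single $\pi$-line. A bundle with index $i\le j$ lies in a $T_j$-cluster. So each connected component of $X$ is balanced, and minimality leaves only one.

(2) We show that a $T_j$-cluster $Y$ of $X$ which is a ghost is balanced, and hence equals $X$. For a bundle $\beta$ with index $i\le j$, the set $Y\cap\beta$ is empty or equals $X\cap\beta$. For $i>j$, it is a union of intersections of $Y$ with whole $\pi$-lines. In both cases (4.3) holds.

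(3) Some index $i\in[k+j_0,k+j_1]$ is good. Since $t_i\le1/2$, each of its strips lies on a single line. By (4.3), every $T_i$-cluster of $X$ is a ghost. By (2), there is only one. ∎

### 4.3 The Two-Scale Inequality

If a ghost lies in one $T$-cluster, (4.1) gives $f_t+f_T\le|X|/2+2$. An octagon of size about $\ell$ attains this bound. We show that any core with a much shorter or much longer distance loses a dimension.

**Proposition 4.1 (Two-scale inequality).** Let $X$ be a core and $j$ a good index, and write $t=t_j$ and $T=T_j$. Suppose two distinct points of $X$ are at distance less than $t$ or at least $T$. Then

$$f_t(X)+f_T(X)\le|X|/2+1 .$$

*Proof.* Suppose first that $X$ is a single $T$-cluster. Then $f_T(X)=2$, and two of its points share a $t$-cluster. The inclusion map lies in $V_{1/2}(X)\setminus V_t(X)$, so (4.1) gives $f_t(X)\le|X|/2-1$, as required. From now on, $X$ has several $T$-clusters.

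We use one general estimate. Let a set $Y$ be split into parts $U$. Let $\Gamma$ be a network on the parts, whose $\pi$-partition is generated by some pairs of parts that meet a common $t$-strip in direction $\pi$. Then

$$f_t(Y)\le\sum_U\bigl(f_t(U)-2\bigr)+\dim V(\Gamma).\tag{4.4}$$

Indeed, restriction maps $V_t(Y)$ to $\prod_U\bigl(V_t(U)/\text{constants}\bigr)$, and the kernel embeds in $V(\Gamma)$.

A *block* is a connected component of $X$ under the relation of sharing a bundle of index $j$. A block lies in one $T$-cluster, and (4.3) holds on each of its $t$-strips. For a block $Y$, let $e(Y)$ be the number of nonzero X-rays of $\mu|_Y$, and put

$$\sigma(Y)=|Y|+4-2f_t(Y).$$

**Step 1: One block.** We claim that

$$\sigma(Y)\ge\max\{3,\ 6-e(Y)\}\qquad\text{whenever }e(Y)\ge1.\tag{4.5}$$

This certainly holds if $2f_t(Y)<|Y|$, for then $\sigma(Y)\ge5$.

Call the $t$-clusters of $Y$ *nodes*. A node is *neutral* if its total mass is zero, and *charged* otherwise. A *unit* is either a neutral node, or a connected component of the charged nodes under sharing a $t$-strip. As usual, $|U|$ counts the points of a unit $U$. The nodes of a charged unit satisfy the hypotheses of Lemma 4.1, so $f_t(U)\le|U|/2$.

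We also use a standard convexity fact: a nonzero measure with $i\ge2$ vanishing X-rays has at least $2i$ support points. Indeed, its convex hull has two edges in each of those $i$ directions.

*Case (a): $Y$ is one charged unit.* If $f_t(Y)=|Y|/2$, then Lemma 4.1 forces every node to be one point and every strip to have two points. By (4.3), these two points lie on one line of that direction and have opposite masses. This gives $e(Y)=0$, a contradiction. So $2f_t(Y)<|Y|$.

*Case (b): $Y$ is one neutral node.* Here $\sigma(Y)=|Y|$. A nonzero X-ray satisfying (4.3) has at least three nonzero entries, so $|Y|\ge3$. If $e(Y)\le2$, the convexity fact gives $|Y|\ge8-2e(Y)\ge6-e(Y)$.

*Case (c): $Y$ has several units.* Shared strips generate a connected network on the units. By (4.4) and Lemma 4.2,

$$4f_t(Y)\le2+\sum_Ug(U),\qquad g(U)=4\bigl(f_t(U)-2\bigr)+\max\{3,6-\deg U\}.$$

We bound $g$ for each kind of unit.

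- A charged unit has $g(U)\le2|U|-3$.
- A neutral node with at least three points has $g(U)\le5\le2|U|-1$.
- If a neutral node with two points is alone in a strip, then (4.3) puts both points on one line of that direction. This happens for at most one direction. So $\deg U\ge3$, and $g(U)=3=2|U|-1$.

Hence $4f_t(Y)<2|Y|$ unless $Y$ consists of exactly two neutral nodes.

In that remaining case the two nodes share exactly one strip. So each has at least three points, $f_t(Y)=3$, and $\sigma(Y)=|Y|-2$. This is at least $5$ unless both nodes have three points, when it equals $4$. A three-point node has at most one vanishing X-ray, and here it is alone in its strip in three directions. So $e(Y)\ge2$, and (4.5) holds.

**Step 2: Networks of blocks.** Form a network on the blocks. Its $\pi$-partition is generated by the pairs of blocks that both have nonzero mass on a common $\pi$-line. Since $X$ is a ghost, $\deg Y=e(Y)$.

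Let $\Gamma$ be a connected component, and let $P$ be the union of its blocks. Each block lies in one $T$-cluster, so $f_T(P)\le\dim V(\Gamma)$. If $\Gamma$ has at least two blocks, then (4.4), Lemma 4.2 and (4.5) give

$$f_t(P)+f_T(P)\le\sum_{Y\in\Gamma}\bigl(f_t(Y)-2\bigr)+1+\frac12\sum_{Y\in\Gamma}\sigma(Y)=\frac{|P|}2+1 .$$

If $\Gamma$ is a single block, then $P$ is a ghost, and (4.1) gives $f_t(P)+f_T(P)\le|P|/2+2$. By Lemma 4.4(2), at least one component is of the first kind.

**Step 3: Gluing.** Each space $V_s$ contains the constant maps. So if two disjoint sets meet a common $t$-strip, the values of $f_t$ and $f_T$ on their union are each at least $1$ below the sum of the separate values. If they meet a common $T$-cluster, then $f_T$ is at least $2$ below that sum.

By Lemma 4.4(1), the sets $P$ can be joined one at a time in one of these two ways. If there are $a$ of them, then

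$$f_t(X)+f_T(X)\le\Bigl(\frac{|X|}2+2a-1\Bigr)-2(a-1)=\frac{|X|}2+1 .\qquad∎$$

### 4.4 Counting Cores and the Upper Bound

**Proposition 4.2 (Number of cores).** Up to translation, at most $C_n\ell^{\,v/2-2}$ sets of $v$ points occur as cores of undetected ghosts.

*Proof.* Let $X$ be a core with $v\le2n$ points. Label its points and view it as a vector in $\mathbb Z^{2v}$. Let $J$ be the least positive integer such that all distances between distinct points of $X$ lie in $[t_J,T_J)$. Lemma 4.4(3) gives $J\le k+j_1$.

For each power of two $s\ge1/2$, put

$$E_s=\begin{cases}V_{1/2}(X),&s\le t_J,\\ V_s(X),&s>t_J.\end{cases}$$

This is a decreasing chain of subspaces of $\mathbb R^{2v}$. From $s=T_J$ on, it equals the space of constant maps. Its members come from a finite list that depends only on $v$. It changes at most $2v$ times, always at scales in $(t_J,T_J]$. So for a given $J$ there are at most $C_nJ^{2v}$ chains.

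Fix $J$ and a chain. Choose independent integer linear forms $g_1,\dots,g_{2v-2}$ such that the annihilator of each $E_s$ is spanned by an initial segment of them. We make this choice depend only on the distinct subspaces in the chain. Let $s_i$ be the first scale at which $g_i$ vanishes on $E_s$.

The vector $X$ satisfies the defining equations of $E_s$ with error at most $s$. Only $O_n(1)$ systems of equations occur, so $|g_i(X)|\le C_ns_i$. The integers $g_i(X)$ determine $X$ up to translation. The number of cores with this chain is therefore at most

$$C_n\prod_i2s_i=C_n\prod_{s\ge1/2}2^{\dim E_s-2}.$$

Pair the factors at $t_j$ and $T_j$ for $1\le j\le k$. Only $O_n(1)$ nontrivial factors remain unpaired.

- For $j\ge J$, a pair contributes at most $2^{v/2-2}$, by (4.1).
- For good $j<J$, it contributes at most $2^{v/2-3}$, by Proposition 4.1. There are at least $J-O_n(1)$ such pairs.
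- The other $O_n(1)$ pairs contribute $O_n(1)$.

The product is thus at most $C_n\ell^{\,v/2-2}2^{-J}$. Summing over the chains and over $J$ proves the claim, because $\sum_JJ^{2v}2^{-J}$ converges. ∎

*Proof of the upper bound in Theorem 4.1.* Use three groups of landmarks:

1. the X-ray family of $H_{4N}$ with $u=1/2$;
2. the wedges $\omega_z$ and $\omega'_z$ for $z\in\mathcal N\cap\operatorname{conv}W$;
3. for each $X\subseteq S$ that is a core of some undetected ghost, one hat $\varphi_{x,1}$ with $x\in X$.

The collection of cores does not depend on $S$. By Proposition 4.2 and the inequality $\delta^2\ell\le1$, the expected size of the third group is at most

$$\sum_{v\le2n}(N+1)^2\,C_n\ell^{\,v/2-2}\,\delta^v=O_n(N^2/\ell^2).$$

The expected total is $O_n(N+\delta^4N^2)=O_n(\delta^4N^2)$.

Suppose two distinct diagrams $A,B$ on $S$, each with at most $n$ points, have the same embedding. Put $\mu=A-B$. Lemma 2.2 with $\varepsilon=0$ and $\eta=u$ gives $\langle\mu,\psi(\pi-s)\rangle=0$ for all $s\in u\mathbb Z$. If some X-ray of $\mu$ had a last nonzero entry, at the value $y$, then $s=y-u$ would contradict this. So $\mu$ is a ghost.

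By the second group, $\mu$ is undetected. Its support therefore contains a core $X\subseteq S$. On $W$, the hat $\varphi_{x,1}$ chosen for $X$ is the indicator of $x$. Hence $\mu(x)=0$, although $x\in\operatorname{supp}\mu$. This contradiction proves injectivity.

Finally, all these landmarks take values in $q^{-1}\mathbb Z$ on $W$. With equal weights, distinct embedded vectors are thus at least $1/(q\sqrt K)$ apart. ∎

**Remark 4.1 (Capped radii).** The theorem also holds for capped landmarks. On $W$, the $h$-X-ray can be read from the functions $(h-\rho)_+$ with $\rho\in\frac12\mathbb Z\cap[N-\frac12,2N+\frac12]$. By (3.1), each of them costs $O(1)$ capped landmarks.

### 4.5 Matching Lower Bounds

*Proof of the lower bound in Theorem 4.1.* Put $a=\lceil\delta^{-2}\rceil$, so that $1\le a\delta^2\le2$. The grid $W$ contains $\Omega(\delta^4N^2)$ disjoint boxes of $10a\times10a$ sites. In one box there are $\Theta(a^4)$ octagons with integer parameters. Let $Z$ count those whose eight points all lie in $S$. Then $\mathbb EZ=\Theta(a^4\delta^8)=\Theta(1)$.

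A given octagon shares a point with $O(a^2)$ others. It shares three or more points with only $O(1)$ others. To see this, note that two of the shared points are vertices of the same square of the second octagon. They determine that square in at most three ways, and the square determines the octagon. Therefore

$$\mathbb EZ^2\le C\,\mathbb EZ\,\bigl(a^4\delta^8+a^2\delta^6+1\bigr)=O(1).$$

It follows that $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. By Lemma 2.1, $45K_n(S)$ is at least the number of boxes with $Z>0$. Taking expectations finishes the proof. ∎

The saving over a cover requires a bound on the number of points.

**Proposition 4.3 (Unbounded cardinality).** For every nonempty $S\subseteq W$,

$$\frac{|S|-1}4\le\sup_nK_n(S)\le|S| .$$

*Proof.* The hats $\varphi_{x,1}$ with $x\in S$ give the upper bound.

At a point of $W$, a landmark takes one of the values

$$0,\quad r-h,\quad r-h_p,\quad r\pm(b-b_p),\quad r\pm(d-d_p).$$

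Its sum over $n$ points is therefore a combination of $1,r,b_p,d_p$ with coefficients in $\frac12\mathbb Z$. The first coefficient is $O(nN)$ and the others are $O(n)$. So each coordinate takes at most $CNn^4$ values on diagrams with exactly $n$ points. Injectivity requires

$$\binom{n+|S|-1}{|S|-1}\le(CNn^4)^{K_n(S)} .$$

Comparing the powers of $n$ as $n\to\infty$ gives the lower bound. ∎

## 5 Discussion

On the full domain with $n\ge4$, and on any grid support with unbounded $n$, no choice of centers and radii beats the order of the covering budget. Since the lower bounds allow arbitrary configurations, they apply to learned placements as well.

On a sparse random support with a fixed cap on $n$, such as the one imposed by a top-persistence filter, covering is far from optimal. Halving the density halves the cover, but divides the order of the optimal budget by sixteen. The budget there is set by the number of disjoint boxes that contain an octagon.

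**Limitations.**

- The constants are not optimized. The constant in the linear budget is in the thousands, and $C_n$ grows rapidly with $n$.
- For $n\ge4$, Theorem 3.1 determines how the certificate depends on $N$, but not how it depends on $n$.
- Theorem 4.1 concerns independently occupied grid sites. Supports of real data may be strongly correlated.
- The results concern worst-case separation and make no claim about classification accuracy.

**Future work.** Two questions remain. The first is how the budget moves from $\delta^4N^2$ to $\delta N^2$ when $n$ grows with $N$. The second is what happens below density $N^{-1/4}$, where the X-rays become the main cost of our construction.
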